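# On a quasi-polynomial iteration method to solve infinity-norm contractions and preconditioned diagonally dominant absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seifollahzadeh and Ebadi analysed a diagonal and off-diagonal splitting (DOS) iteration for absolute value equations through a contraction factor $\gamma$ in the infinity norm, and proposed to reach general matrices by preconditioning them to diagonal dominance [Filomat 38:6 (2024) 2001–2013]. Such an analysis requires about $1/(1-\gamma)$ sweeps to halve the error bound, and this number can be exponential in the input length. We give a deterministic method that halves the error bound for any infinity-norm contraction of $\mathbb R^n$ with known factor $\gamma$ in $(2+\log\frac1{1-\gamma})^{O(\log n)}$ evaluations and arithmetic operations. No monotonicity or smoothness is assumed. It finds an $\epsilon$-fixed point of an infinity-norm nonexpansive self-map of the unit cube in $(\log\frac1\epsilon)^{O(\log n)}$ operations, where the best earlier exponent known to us is $O(\sqrt n\log n)$. As a consequence, a rational equation $Ax-B|x|=b$ is solved exactly in quasi-polynomial time whenever left and right preconditioners make all its slope matrices strictly row diagonally dominant and one of the two preconditioners is given.

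*2020 Mathematics Subject Classification.* 65H10; 65F10; 47H09; 68Q25.

*Keywords.* Absolute value equation, Diagonal dominance, Preconditioning, Infinity-norm contraction, Quasi-polynomial time.

## 1. Introduction

Many iterative methods for nonlinear equations are justified by showing that one sweep is a contraction in the infinity norm. A standard instance is the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

together with its generalized form (GAVE)

$$Ax-B|x|=b, \tag{2}$$

where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ [1]. These equations are equivalent to linear complementarity problems [2]. Equation (1) is solvable in polynomial time when $\rho(|A^{-1}|)<1$ or $\|A^{-1}\|_2<1$. The survey [3] lists as open the general case in which it has a unique solution for every $b$.

Splitting methods for these problems include the modulus-based iterations of Bai [4] and the generalized Gauss–Seidel iteration [5]. Dehghan et al. [6] introduced the DOS method for linear systems, which alternates a diagonal solve with a triangular one. Seifollahzadeh and Ebadi [7] carried it over to (1) and studied it in the infinity norm for diagonally dominant matrices and H-matrices. For other matrices they pointed to Yuan's theorem [8]: every nonsingular $A$ admits $P$ and $Q$ such that $PAQ$ is strictly diagonally dominant.

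For (2), the natural form of this proposal is to require that

$$P(A-BS)Q\ \text{ is strictly row diagonally dominant for every } S\in\mathcal S, \tag{3}$$

where $\mathcal S$ is the set of diagonal matrices with entries in $[-1,1]$. Then a diagonal splitting of the preconditioned equation is a contraction. Its factor $\gamma$, however, can be exponentially close to one. Moreover, the class (3) contains two-player stochastic games (Example 4.2). This raises the question of whether diagonal dominance by itself, with no useful margin, makes a nonlinear equation tractable.

The corresponding question for general contractions has a long history. For an infinity-norm contraction $f$ of $[0,1]^n$, Shellman and Sikorski [9] found a point with $\|f(x)-x\|_\infty\le\epsilon$ in $O(\log^n\frac1\epsilon)$ evaluations; see also [10]. Chen, Li and Yannakakis [11] showed that polynomially many evaluations suffice, but their method uses an exponential search between evaluations. They later improved the running time and proved decomposition theorems [12, 13]. The best general time bound known to us that is independent of $\gamma$ is $(\log\frac1\epsilon)^{O(\sqrt n\log n)}$, due to Feodorov and Haslebacher [14].

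Order-preserving contractions have been studied as a separate class [15]. They include the operators of discounted games. For explicitly given turn-based stochastic mean-payoff games, a recent OpenAI preprint [16] gives a deterministic quasi-polynomial algorithm. The maps arising from (3) need not preserve order, and one component can have exponentially many affine pieces. We know of no reduction of these maps to games of polynomial size.

This paper proves the following results.

* For any infinity-norm contraction of $\mathbb R^n$ with known factor $\gamma$, a known error bound can be halved in $(2+\log\frac1{1-\gamma})^{O(\log n)}$ evaluations and arithmetic operations (Theorem 3.3).
* The exponent $O(\sqrt n\log n)$ of [14] can be replaced by $O(\log n)$, also for nonexpansive maps (Corollary 3.4).
* If (2) has rational data and satisfies (3), and one of $P,Q$ is rational and given, then the exact solution can be found in $\mathsf L^{O(\log n)}$ bit operations, where $\mathsf L$ is the input length (Theorem 3.5).

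The method tries to determine the signs of the nearly largest components of the error. One procedure does this when the answer is known to be one of two sign patterns. This is the counterpart of the two-player situation, where the quasi-polynomial bound is due to [16], and we claim no priority for that half of the argument or for its weighting device. The essential new step is a second procedure, which reduces all $2^n$ patterns to two. Both procedures make many recursive calls of reduced precision and only one of full precision, a scheme introduced by Parys [17] for parity games.

Section 2 collects definitions and lemmas. Section 3 describes the method and proves the results. Section 4 contains examples, and Section 5 concludes the paper.

## 2. Preliminaries

Throughout, $n\ge2$, $\|\cdot\|$ is the infinity norm, and logarithms without a subscript have base two. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}0=1$. A *$\gamma$-contraction* is a map with $\|f(x)-f(x')\|\le\gamma\|x-x'\|$, where $0\le\gamma<1$.

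Put $F(x)=Ax-B|x|-b$. For any $x,x'$, the difference quotients of the absolute value give an $S\in\mathcal S$ with

$$F(x)-F(x')=(A-BS)(x-x'). \tag{4}$$

The matrices $A-BS$ are the *slope matrices* of (2).

**Definition 2.1.** A pair of $n\times n$ matrices $(P,Q)$ satisfying (3) is a *dominating pair*. It is *normalized* if, for every $S\in\mathcal S$, the matrix $G=P(A-BS)Q$ satisfies

$$g_{ii}-\sum_{j\ne i}|g_{ij}|\ge1,\qquad i=1,\dots,n. \tag{5}$$

Since $\mathcal S$ is connected and compact, (3) implies that each $g_{ii}$ has constant sign and that the dominance margin is bounded away from zero. Hence a dominating pair can be normalized by changing only one member, and either member will do. It suffices to multiply the rows of $P$, or the columns of $Q$, by $\pm c$ with one large constant $c$.

**Lemma 2.2.** *For arbitrary $P,Q\in\mathbb R^{n\times n}$, define*

$$f(y)=y-\omega PF(Qy),\qquad \omega=\frac1{2+\|P\|(\|A\|+\|B\|)\|Q\|}. \tag{6}$$

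*If (5) holds for the matrix $S$ associated with $Qy$ and $Qy'$ in (4), then $\|f(y)-f(y')\|\le(1-\omega)\|y-y'\|$. In particular, an equation (2) with a dominating pair has exactly one solution.*

*Proof.* We have $f(y)-f(y')=(I-\omega G)(y-y')$ and $\omega g_{ii}\le1$. By (5), each absolute row sum of $I-\omega G$ is at most $1-\omega$. For a normalized pair, $f$ is therefore a contraction. Strict dominance makes $P$ and $Q$ nonsingular, so fixed points of $f$ correspond bijectively to solutions of (2). □

**Lemma 2.3.** [18] *A $\gamma$-contraction $f:Y\to\mathbb R^n$ on a finite nonempty set $Y\subset\mathbb R^n$ extends to a $\gamma$-contraction of $\mathbb R^n$, namely $\hat f_i(x)=\min_{y\in Y}\big(f_i(y)+\gamma\|x-y\|\big)$.*

**Lemma 2.4.** [19, Section 6.4] *Let a nonempty polyhedron in $\mathbb R^d$ be defined by rational linear inequalities, each of encoding length at most a known number $\varphi$. Suppose that an oracle, given a rational point, either confirms membership or returns a violated inequality of the system. Then a deterministic algorithm finds a point of the polyhedron in oracle time polynomial in $d$ and $\varphi$.*

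In the rest of this section, $f:\mathbb R^n\to\mathbb R^n$ is any $\gamma$-contraction, $x^\star$ is its fixed point, and $E(z)=\|x^\star-z\|$.

A *signed index* is a pair $\ell=(i,s)$ with $1\le i\le n$ and $s=\pm1$. For $v\in\mathbb R^n$ we write $v_\ell=sv_i$, so that $\|v\|=\max_\ell v_\ell$. A sign vector $\sigma\in\{\pm1\}^n$ is identified with the set $\{(i,\sigma_i):1\le i\le n\}$.

**Definition 2.5.** For $t\ge0$, the *layer* of depth $t$ at $z$ is

$$K(z,t)=\{\ell:\ (x^\star-z)_\ell\ge E(z)-t\}.$$

A sign vector $\sigma$ is *$w$-correct at $z$* if $K(z,w)\subseteq\sigma$.

The quantities $E$ and $K$ appear only in the analysis. Part (iv) of the next lemma is a quantitative form of the usual observation behind infinity-norm fixed point algorithms [9, 11].

**Lemma 2.6.** *Let $y,z\in\mathbb R^n$, $t\ge0$ and $w>0$.*

(i) *If $\|y-z\|\le r$, then $|E(y)-E(z)|\le r$ and $K(y,t)\subseteq K(z,t+2r)$.*

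(ii) *If $\ell\in K(z,t)$, then $(y-z)_\ell\ge E(z)-E(y)-t$.*

(iii) *If $\sigma$ is $w$-correct at $z$ and $y=z+\frac w2\sigma$, then $E(y)=E(z)-\frac w2$ and $K(z,t)\subseteq K(y,t)$.*

(iv) *If $w<(1-\gamma)E(z)$, then $\operatorname{sgn}(f(z)-z)$ is $w$-correct at $z$.*

*Proof.* (i) The first assertion is the triangle inequality. For $\ell\in K(y,t)$,
$$(x^\star-z)_\ell\ge E(y)-t-r\ge E(z)-t-2r.$$

(ii) Subtract $(x^\star-y)_\ell\le E(y)$ from $(x^\star-z)_\ell\ge E(z)-t$.

(iii) For $\ell\in\sigma$, the move lowers $(x^\star-z)_\ell$ by $w/2$. For $\ell\notin\sigma$, this number is less than $E(z)-w$ and rises by $w/2$. Thus $E(y)\le E(z)-w/2$, and equality follows from (i). No signed component falls by more than the maximum does, which gives the inclusion.

(iv) For $\ell\in K(z,w)$, part (ii) with $y=f(z)$ gives $(f(z)-z)_\ell\ge(1-\gamma)E(z)-w>0$. □

A *run* of width $u$ and length $N$ from $z$ is a sequence

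$$y^{(0)}=z,\qquad y^{(j+1)}=y^{(j)}+\tfrac u2\,\sigma^{(j)},\qquad j=0,\dots,N-1,$$

with sign vectors $\sigma^{(j)}$. Step $j$ is *correct* if $\sigma^{(j)}$ is $u$-correct at $y^{(j)}$.

**Lemma 2.7.** *If step $j$ is the last incorrect step of a run, then $K(y^{(j)},t)\subseteq K(y^{(N)},t+u)$ for all $t\ge0$.*

*Proof.* Apply Lemma 2.6(i) to step $j$, and Lemma 2.6(iii) to every later step. □

A *weight* $a$ assigns a nonnegative number $a(\ell)$ to each signed index. The sum over a set $\mathcal K$ is written $a(\mathcal K)$. The weight has *level $p$ on* $J\subseteq\{1,\dots,n\}$ if

$$a(i,1)\,a(i,-1)>(3/4)^p\qquad\text{for all } i\in J.$$

Let $\bar a_J$ equal $1/(2n)$ on the signed indices $(i,s)$ with $i\in J$, and zero elsewhere. We write $\bar a$ when $J=\{1,\dots,n\}$. This weight has total at most one, and its level on $J$ is

$$p_0=\lfloor2\log_{4/3}(2n)\rfloor+1.$$

For a sign vector $\tau$, define a new weight $a[\tau]$ by multiplying $a$ by $2/3$ on $\tau$ and by $2$ outside $\tau$.

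**Lemma 2.8.** *Let $a$ have level $p$ on $J$, and let $\tau$ be a sign vector.*

(i) *The weight $a[\tau]$ has level $p-1$ on $J$.*

(ii) *If $a(\mathcal K)\le1$ and $a(\mathcal K\cap\tau)\ge3/4$, then $a[\tau](\mathcal K)\le1$.*

(iii) *If $p=0$, $a(\mathcal K)\le1$, $(i,s)\in\mathcal K$ and $i\in J$, then $a(i,s)<a(i,-s)$.*

*Proof.* Each product $a(i,1)a(i,-1)$ is multiplied by $4/3$, which gives (i). Part (ii) follows from $a[\tau](\mathcal K)=2a(\mathcal K)-\frac43a(\mathcal K\cap\tau)$. In (iii), $a(i,s)\le1$ while the product exceeds one. □

## 3. The sign iteration method

This section defines two recursive procedures and the iteration built from them. Both procedures depend on $\gamma$ and on a number $R>0$ that stays fixed during the recursion. Their arguments are a point $z$, a width $w>0$, a weight $a$ and an integer $p\ge0$. The *lighter sign* of $i$ is the $s$ that minimizes $a(i,s)$, with $s=1$ in case of a tie.

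**The procedure $\mathrm{MERGE}(z,w,a,p)$.** Two sign vectors $\tau^1,\tau^2$, the *candidates*, are fixed during the recursion. Let $J=\{i:\tau^1_i\ne\tau^2_i\}$. The weight $a$ has level $p$ on $J$ and vanishes for $i\notin J$.

1. If $w\le(1-\gamma)R$, return $\operatorname{sgn}(f(z)-z)$.
2. If $p=0$, return the vector whose $i$th entry is the lighter sign for $i\in J$, and $\tau_i^1$ for $i\notin J$.
3. For $m=1,2$, obtain $a^m$ from $a$ by multiplying it by $4/3$ on $\tau^m$. Make a run of width $w/64$ and length $512$ from $z$, with
$$\sigma^{(j)}=\mathrm{MERGE}(y^{(j)},w/64,a^m,p-1).$$
Use $m=1$ in the first $256$ steps and $m=2$ in the others. Let $y$ be the endpoint.
4. Compute $\tau=\mathrm{MERGE}(y,w/2,a,p)$.
5. Compute $\sigma=\mathrm{MERGE}(z,w,a[\tau],p-1)$.
6. Return the vector whose $i$th entry is $\operatorname{sgn}(y_i-z_i)$ if $|y_i-z_i|>w$, and $\sigma_i$ otherwise.

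**The procedure $\mathrm{SIGN}(z,w,a,p)$.** Here $a$ has level $p$ on $\{1,\dots,n\}$.

1. If $w\le(1-\gamma)R$, return $\operatorname{sgn}(f(z)-z)$.
2. If $p=0$, return the vector of lighter signs.
3. Make a run of width $w/512$ and length $2^{15}$ from $z$, with
$$\sigma^{(j)}=\mathrm{SIGN}(y^{(j)},w/512,\tfrac43a,p-1).$$
Let $y$ be the endpoint.
4. Compute $\tau=\mathrm{SIGN}(y,w/2,a,p)$.
5. Make a second run from $z$ as in step 3, with $a[\tau]$ in place of $\frac43a$. Let $y'$ be the endpoint.
6. Put $\tau^1=\operatorname{sgn}(y-z)$ and $\tau^2=\operatorname{sgn}(y'-z)$. With these candidates, return $\mathrm{MERGE}(z,w,\bar a_J,p_0)$.

In every call the weight has the stated level. Whenever a procedure calls itself, it either lowers $p$ without increasing $w$, or keeps $p$ and halves $w$. Both procedures therefore terminate, whatever values $f$ returns.

**The sign iteration method.** Let $x^{(0)}$ and a positive bound $\Delta\ge E(x^{(0)})$ be given. For $k=0,1,\dots$, put $\Delta_k=2^{-k}\Delta$, $R=\Delta_k/4$ and $w=\Delta_k/1024$. Let $x^{(k+1)}$ be the endpoint of the run

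$$y^{(0)}=x^{(k)},\qquad y^{(j+1)}=y^{(j)}+\tfrac w2\,\mathrm{SIGN}(y^{(j)},w,\bar a,p_0),\qquad j=0,\dots,1023. \tag{7}$$

We first prove that the two procedures are correct.

**Theorem 3.1.** *Let $f$ be a $\gamma$-contraction of $\mathbb R^n$ and put $\mathcal K=K(z,16w)$. Suppose that*

$$E(z)\ge R+16w,\qquad a(\mathcal K)\le1,\qquad \mathcal K\subseteq\tau^1\ \text{ or }\ \mathcal K\subseteq\tau^2. \tag{8}$$

*Then $\mathrm{MERGE}(z,w,a,p)$ is $w$-correct at $z$.*

*Proof.* We use induction on the height of the recursion tree. A return in step 1 is correct by Lemma 2.6(iv), since $E(z)>R$. A return in step 2 is correct by Lemma 2.8(iii) for $i\in J$, and by the third condition of (8) for $i\notin J$.

Suppose that steps 3–6 are executed. Every point $v$ of the run satisfies $\|v-z\|\le512\cdot w/128=4w$. By Lemma 2.6(i),

$$E(v)\ge R+12w,\qquad K(v,8w)\subseteq\mathcal K. \tag{9}$$

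Thus every call in steps 3 and 4 inherits the first and third conditions of (8). The call in step 4 also inherits the second, so

$$K(y,w/2)\subseteq\tau. \tag{10}$$

One half of the run consists entirely of correct steps. Indeed, suppose that $\mathcal K\subseteq\tau^1$. Since $a$ vanishes on $\tau^1\cap\tau^2$, we have $a^2=a$ on $\mathcal K$. All calls with weight $a^2$ then satisfy (8). If $\mathcal K\subseteq\tau^2$, the same holds for $a^1$.

Each correct step lowers $E$ by $w/128$, and no step raises it by more. Hence $E(y)\le E(z)$.

Now let $\ell=(i,s)\in K(z,w)$. Lemma 2.6(ii) gives $(y-z)_\ell\ge-w$. Consequently, whenever $|y_i-z_i|>w$, the returned entry is $s$. We distinguish two cases.

*All steps of the run are correct.* Then $E(y)=E(z)-4w$, and Lemma 2.6(ii) gives $(y-z)_\ell\ge3w$. So the returned entry is $s$.

*Some step is incorrect.* Let $j$ be the last one and put $\mathcal H=K(y^{(j)},w/4)$. By induction, the call at step $j$ violates (8), and only its weight condition can fail. Thus $\frac43a(\mathcal H)\ge a^m(\mathcal H)>1$. By (9), $\mathcal H\subseteq\mathcal K$. By Lemma 2.7 and (10),

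$$\mathcal H\subseteq K(y,w/4+w/64)\subseteq K(y,w/2)\subseteq\tau.$$

Therefore $a(\mathcal K\cap\tau)>3/4$, and Lemma 2.8(ii) gives $a[\tau](\mathcal K)\le1$. The call in step 5 satisfies (8), so $\sigma_i=s$. The returned entry is $s$ under either alternative of step 6. □

The next theorem needs no candidates.

**Theorem 3.2.** *Let $f$ be a $\gamma$-contraction of $\mathbb R^n$ and put $\mathcal K=K(z,128w)$. Suppose that*

$$E(z)\ge R+128w,\qquad a(\mathcal K)\le1. \tag{11}$$

*Then $\mathrm{SIGN}(z,w,a,p)$ is $w$-correct at $z$.*

*Proof.* We again use induction on the height of the recursion tree. Steps 1 and 2 are covered by Lemmas 2.6(iv) and 2.8(iii).

Otherwise, every point $v$ of either run satisfies $\|v-z\|\le2^{15}w/1024=32w$. Hence

$$E(v)\ge R+96w,\qquad K(v,64w)\subseteq\mathcal K. \tag{12}$$

All calls in steps 3–5 therefore satisfy the first condition of (11). The call in step 4 satisfies both conditions, so $K(y,w/2)\subseteq\tau$.

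We claim that at least one of the two runs has only correct steps. Suppose that the first run has an incorrect step. Let $j$ be its last incorrect step and put $\mathcal H=K(y^{(j)},w/4)$. The weight condition must fail in that call, so $a(\mathcal H)>3/4$. By (12), $\mathcal H\subseteq\mathcal K$. By Lemma 2.7,

$$\mathcal H\subseteq K(y,w/4+w/512)\subseteq K(y,w/2)\subseteq\tau.$$

Lemma 2.8(ii) now gives $a[\tau](\mathcal K)\le1$. Together with (12), this shows that every call in the second run satisfies (11). The claim follows.

Let $v$ be the endpoint of a run with only correct steps. Then $E(v)=E(z)-32w$. For each $\ell\in K(z,16w)$, Lemma 2.6(ii) gives $(v-z)_\ell\ge16w>0$. Thus $K(z,16w)$ is contained in $\tau^1$ or in $\tau^2$.

The other two conditions of (8) hold in step 6, because $E(z)\ge R+16w$ and $\bar a_J$ has total at most one. Theorem 3.1 completes the proof. □

We can now prove the main result.

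**Theorem 3.3.** *Let $f$ be a $\gamma$-contraction of $\mathbb R^n$ in the infinity norm. Let $\gamma$ and a positive bound $\Delta\ge\|x^{(0)}-x^\star\|$ be given, and put $h=\lceil\log\frac1{1-\gamma}\rceil$. Then the sign iteration (7) satisfies*

$$\|x^{(k)}-x^\star\|\le2^{-k}\Delta,\qquad k=0,1,\dots.$$

*Passing from $x^{(k)}$ to $x^{(k+1)}$ takes at most*

$$\Big(2+\frac h{\log n}\Big)^{O(\log n)} \tag{13}$$

*evaluations of $f$, arithmetic operations and comparisons, and stores $O(n(h+\log n))$ numbers. The implied constants are absolute.*

*Proof.* Assume that $E(x^{(k)})\le\Delta_k$. In (7) we have $R+128w=3\Delta_k/8$, and the weight condition of (11) always holds.

If $E(y^{(j)})\ge3\Delta_k/8$, then step $j$ is correct by Theorem 3.2. Otherwise $E(y^{(j+1)})\le3\Delta_k/8+w/2\le\Delta_k/2$. In both cases

$$E(y^{(j+1)})\le\max\{E(y^{(j)})-\Delta_k/2048,\ \Delta_k/2\}.$$

After $1024$ steps the error is at most $\Delta_k/2$.

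To count operations, consider the recursion tree of either procedure, including only its calls to itself. A node has at most one child with the same $p$, and that child has half the width. It has at most $2^{16}$ children with $p$ lowered by one.

Widths never increase and start below $R$, while the recursion stops at width $(1-\gamma)R\ge2^{-h}R$. A path from the root therefore has at most $h$ edges of the first kind and at most $p_0$ of the second. The number of nodes is at most

$$\sum_{i=0}^{h}\sum_{j=0}^{p_0}\binom{i+j}{j}2^{16j}\ \le\ T:=2^{16p_0}\binom{h+p_0+2}{p_0+1}.$$

Each call of SIGN starts at most one tree of MERGE calls. So (7) makes at most $1024(T+T^2)$ calls in total. Apart from its subcalls, each call uses $O(n)$ operations and at most one evaluation of $f$. Since $p_0=\Theta(\log n)$ and

$$\binom{h+p_0+2}{p_0+1}\le\Big(e\Big(1+\frac{h+1}{p_0+1}\Big)\Big)^{p_0+1},$$

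the bound (13) follows. The recursion has depth $O(h+p_0)$, and each active call stores $O(n)$ numbers. □

The operation count did not use the contraction property, so it holds for an arbitrary map $f$. This will be needed in Theorem 3.5.

**Corollary 3.4.** *Let $g:[0,1]^n\to[0,1]^n$ be nonexpansive in the infinity norm and let $0<\epsilon\le1/4$. A point $x$ with $\|g(x)-x\|\le\epsilon$ can be found deterministically in $(\log\frac1\epsilon)^{O(\log n)}$ evaluations and arithmetic operations.*

*Proof.* Let $\Pi$ be the entrywise projection onto the cube. The map $f(x)=(1-\epsilon/2)g(\Pi x)$ is a $(1-\epsilon/2)$-contraction of $\mathbb R^n$ whose fixed point $x^\star$ lies in the cube. Apply Theorem 3.3 with $x^{(0)}=0$, $\Delta=1$ and $k=\lceil\log(4/\epsilon)\rceil$. For $x=\Pi x^{(k)}$ we obtain

$$\|g(x)-x\|\le\|g(x)-f(x)\|+2\|x-x^\star\|\le\epsilon/2+\epsilon/2.$$

Both $h$ and $k$ are $O(\log\frac1\epsilon)$, which gives the cost. □

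We now return to the preconditioned equation. Even testing a proposed pair $(P,Q)$ is hard (Example 4.3). We avoid this test by the standard round-or-cut use of the ellipsoid method: an attempt to solve the equation either succeeds or yields an inequality that excludes the proposed preconditioner.

**Theorem 3.5.** *Let $A,B,b$ be rational. Suppose that (2) has a dominating pair, one member of which is rational and given. Let $\mathsf L$ be the binary length of $A,B,b$ and that member. Then a deterministic algorithm computes the exact solution of (2) in $\mathsf L^{O(\log n)}$ bit operations. It needs neither the other member nor a bound on the dominance margin.*

*Proof.* After multiplying by a common denominator, we may assume that $A,B,b$ are integral. In this proof $x^\star$ denotes the solution of (2), which exists by Lemma 2.2.

*A small residual determines the solution.* Put $\beta=\max_{i,j}(|a_{ij}|+|b_{ij}|)$ and $H=n!\,\beta^n$, where $b_{ij}$ are the entries of $B$. By (3), $\det(A-BS)$ does not vanish on $\mathcal S$, so it has constant sign. It is affine in each diagonal entry of $S$ and integral at the vertices of $\mathcal S$. Hence

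$$1\le|\det(A-BS)|\le H,\qquad \|(A-BS)^{-1}\|\le H\qquad(S\in\mathcal S).$$

By Cramer's rule, each nonzero entry of $x^\star$ has modulus at least $1/H$. If $\|F(x)\|<H^{-2}$, then (4) gives $\|x-x^\star\|<1/H$. The matrix $S=\operatorname{diag}(\operatorname{sgn}x)$ then satisfies $Sx^\star=|x^\star|$. So $x^\star=(A-BS)^{-1}b$ is obtained from one linear system.

*The missing preconditioner lies in a polyhedron.* With $G=P(A-BS)Q$, consider the inequalities

$$g_{ii}-\sum_{j\ne i}t_jg_{ij}\ge1 \tag{14}$$

for all $i$, all $t\in\{\pm1\}^n$ and all vertices $S$ of $\mathcal S$. They are linear in the unknown member of the pair, and each has length polynomial in $\mathsf L$. They are feasible, because the pair can be normalized by changing that member alone.

Any rational $S\in\mathcal S$ for which (5) fails yields a violated inequality (14). To find it, take a failing row $i$ and fix $t_j=\operatorname{sgn}g_{ij}$. The left side of (14) is affine in $S$, so the entries of $S$ can be moved to $\pm1$ one at a time without increasing it.

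*A routine that solves or separates.* Let a rational proposal for the unknown member be given, of length polynomial in $\mathsf L$. Call the resulting pair $(P,Q)$. If (5) fails for $S=0$, return a violated inequality.

Otherwise $P$ is nonsingular. Define $f$ and $\omega$ by (6). Run the sign iteration from $0$ with $\gamma=1-\omega$ and $\Delta=1+\|f(0)\|/\omega$, up to the least $k\ge0$ such that

$$2^{1-k}\Delta\,\|P^{-1}\|/\omega<H^{-2}. \tag{15}$$

Let $y$ be the last iterate. Let $Y$ consist of $0$, $y$ and all points at which $f$ was evaluated. Test the inequality $\|f(v)-f(v')\|\le\gamma\|v-v'\|$ for all $v,v'\in Y$. If it fails for some pair, Lemma 2.2 supplies a rational $S$ for which (5) fails, and we return a violated inequality.

If it holds for all pairs, Lemma 2.3 gives a $\gamma$-contraction $\hat f$ that agrees with $f$ on $Y$. The method performs the same computation on $\hat f$ as on $f$. The fixed point $\hat y$ of $\hat f$ satisfies $\|\hat y\|\le\|f(0)\|/\omega\le\Delta$. By Theorem 3.3,

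$$\omega\|PF(Qy)\|=\|\hat f(y)-y\|\le2\|y-\hat y\|\le2^{1-k}\Delta.$$

Now (15) gives $\|F(Qy)\|<H^{-2}$, and the routine returns $x^\star$.

*Cost of the routine.* Both $h$ and $k$ are polynomial in $\mathsf L$, so the routine uses $\mathsf L^{O(\log n)}$ arithmetic operations, including the tests on pairs. Every step length is an integer multiple of $2^{-k-h-12}\Delta$ and is at most $\Delta$. Every nonzero weight is $1/(2n)$ times at most $p_0$ factors from $\{2/3,4/3,2\}$. All numbers that occur therefore have length polynomial in $\mathsf L$.

Finally, run the algorithm of Lemma 2.4 on (14), answering its queries with this routine and stopping as soon as $x^\star$ is returned. If every query receives a violated inequality, then all answers are those of a valid oracle. The algorithm then ends with a feasible point of polynomial length. At that point no inequality is violated, so one further call of the routine returns $x^\star$. In either case only polynomially many calls are made. □

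In particular, no preconditioner has to be supplied if (3) can be met with $P=I$, or with $Q=I$.

## 4. Examples

The examples in this section are analytical. The constants in Section 3 were chosen to keep the proofs short. They are very large, and we make no claim about practical running times.

**Example 4.1.** Consider the DOS-like iteration of [7] for (1). Let $A=D+\mathfrak L+\mathfrak U$, where $D=\operatorname{diag}(A)$ is nonsingular and $\mathfrak L$ is strictly lower triangular. For $w_1,w_2\in[0,1]$, put

$$T_1=I-(1-w_1)D^{-1}A,\qquad T_2=I-w_2(D+w_2\mathfrak L)^{-1}A,$$

and $\varrho=\max\{\|D^{-1}\|,\|(D+w_2\mathfrak L)^{-1}\|\}$. One full sweep $\Gamma$ satisfies

$$\Gamma(x)-\Gamma(x')=\big(T_2+w_2(D+w_2\mathfrak L)^{-1}S'\big)\big(T_1+(1-w_1)D^{-1}S\big)(x-x')$$

for some $S,S'\in\mathcal S$. Assume, as in the analysis of [7], that (1) is solvable, that $\|T_1\|,\|T_2\|\le1$, and that $\gamma=\|T_2T_1\|+2\varrho+\varrho^2<1$.

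Then $\Gamma$ is a $\gamma$-contraction whose fixed point solves (1), and Theorem 3.3 applies with one sweep per evaluation. If $\gamma=1-2^{-n}$, the contraction estimate needs on the order of $2^n$ sweeps to halve the error bound. The sign iteration needs $n^{O(\log n)}$.

**Example 4.2.** This example adapts the known complementarity formulations of stochastic games [20, 21]. A discounted turn-based game with two actions per state has the value equations

$$v_i=\operatorname*{opt}_{m\in\{0,1\}}\,(r^m+\delta W_mv)_i,\qquad i=1,\dots,n.$$

Here $W_0,W_1$ are stochastic matrices, $0<\delta<1$, and "opt" is a maximum or a minimum depending on $i$. Let $\Sigma$ be diagonal, with entry $1$ at maximizing states and $-1$ at minimizing states.

Choose $c\in\{1,\dots,n+1\}$ so that $Q=C_1-C_0$ is nonsingular, where $C_0=I-\delta W_0$ and $C_1=c(I-\delta W_1)$. This is possible because $\det Q$ is a polynomial of degree $n$ in $c$.

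The value equations say that the smaller of $(C_0v-r^0)_i$ and $(C_1v-cr^1)_i$ vanishes at maximizing states, and the larger vanishes at minimizing states. With $x=Qv-(cr^1-r^0)$, they become (1) for

$$A=\Sigma(C_0+C_1)Q^{-1},\qquad b=\Sigma(r^0+cr^1)-A(cr^1-r^0).$$

Furthermore,

$$(A-S)Q=\Sigma\big[(I+\Sigma S)C_0+(I-\Sigma S)C_1\big].$$

Each row of the bracket is a nonzero nonnegative combination of two strictly dominant rows with positive diagonal entry. So $(I,Q)$ is a dominating pair. Simple stochastic games reduce to these games [22]. A polynomial bound in Theorem 3.5 would therefore solve them in polynomial time.

**Example 4.3.** Let $C$ be a rational symmetric positive definite matrix of order $n-1$, and let $\theta>0$ be rational. Take $P=I$, $Q=\operatorname{diag}(1,C)$ and $A=Q^{-1}$. Let $B$ have first row $(0,\theta,\dots,\theta)$ and all other rows zero.

The first row of $P(A-BS)Q$ is $(1,-\theta s^TC)$ with $s\in[-1,1]^{n-1}$. The other rows are those of the identity. Hence (3) holds exactly when

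$$\theta\max_{s\in\{\pm1\}^{n-1}}\|Cs\|_1<1.$$

Computing this maximum is NP-hard, even for positive definite $C$ [23]. This is why the proof of Theorem 3.5 does not try to verify (3). Also, the first component of the map (6) has $2^{n-1}$ affine pieces here, whereas each equation of Example 4.2 has two.

## 5. Conclusion

Fixed points of infinity-norm contractions can be approximated with a number of evaluations and arithmetic operations that is quasi-polynomial in the dimension, in $\log\frac1{1-\gamma}$ and in the number of required digits. The map need not preserve order. For rational absolute value equations, this turns preconditioning to strict row diagonal dominance into an exact quasi-polynomial algorithm, however small the margin, provided that one preconditioner is given. We have not obtained a polynomial bound, and we have not treated column dominance or the case in which both preconditioners are unknown.
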